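\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Misinformation in Timely Gossip Networks\\ as a Gap Between Two Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fully connected Poisson gossip network of Kaswan and Ulukus, in which $n$ users track a changing source, each transmission between users is mutated with probability $p$, and the truth wins ties between packets of the same version. They used stochastic hybrid systems (SHS) to obtain recursions for the long-term expected fraction of users with the truth and for the expected version age. We give a short elementary proof of these recursions, which also shows that the limits exist. It rests on one observation: after an initial transient, a user holds the truth exactly when the source did not change its version between the departure of the latest mutation-free route to that user and the departure of the latest route of any kind. The observation also bounds misinformation from both sides in terms of version age. For $n\geq2$ and $0<p<1$, it follows that misinformation vanishes at very low and very high gossip rates and is largest in between.
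\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the model of information mutation introduced by Kaswan and Ulukus \cite{KU23}. A source produces new versions at rate $\lambda_e$, and at rate $\lambda_s$ it sends its current version to a uniformly chosen one of $n$ users. Each user gossips to a uniformly chosen other user at rate $\lambda$. All of these events form independent Poisson processes. The source is reliable, but a packet passed between users turns into misinformation with probability $p$.

A user stores one packet. It prefers a newer version to an older one, and between two packets of the same version it prefers a true one. Two long-term quantities describe the network: the expected fraction $F$ of users that store the truth, and the expected version age $x_1$, which is the number of versions by which a user lags the source. The main result of \cite{KU23} determines $F$ and $x_1$ through three recursions, which appear below as (\ref{eqn:t}), (\ref{eqn:c}) and (\ref{eqn:v}). Our aim is to prove this result more simply.

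Yates \cite{Yates21} derived the version age recursion with the SHS method \cite{Hespanha}, and the method remains in use for questions of accuracy \cite{TBG26}. A second approach follows chains of transmissions backward in time. It goes back to the graphical representation of additive particle systems \cite{Harris78}, which has been extended to systems with several ordered types \cite{Foxall,SS}. Our argument is an instance of this idea, although it needs none of the general theory.

The closest works on gossip are \cite{MM24,MU25,MSU25}. In \cite{MM24}, age is written in terms of the latest chain of transmissions from the source and identified with a first passage time, and version age is obtained from it by Poisson counting. In \cite{MU25}, this identity and a first-step argument reprove the age recursion without SHS or a stability assumption. Our treatment of version age is theirs. In \cite{MSU25}, first passage percolation is applied to misinformation in a different model, where a packet of equal version is always rejected. The authors suggest treating the model of \cite{KU23} in the same framework, and point to the interaction between packets as the difficulty. To our knowledge, the SHS calculation has remained the only derivation of the recursion for $F$.

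We remove this interaction by ordering the packets so that the protocol is a maximum and mutation commutes with it. Each chain of transmissions can then be followed as if no other packet existed. As a result, all the quantities in \cite{KU23} are simple functionals of two delays, given in (\ref{eqn:rep}), and the recursions follow by counting the links that enter a set. This one step replaces the SHS theorem, the auxiliary mutated packets, and the three test functions whose reset maps have to be checked against the protocol. It also proves the convergence of the expectations, which \cite{KU23} assumes. In Section~\ref{sec:analysis}, we use the two delays to obtain the limiting behavior of $F$ in each rate without solving the two-dimensional recursion.

\section{System Model and Route Characterization}\label{sec:model}

The source is node $0$ and the users are $\mathcal{N}=\{1,\ldots,n\}$. Let $\lambda_e,\lambda_s>0$, $\lambda\geq0$ and $0\leq p\leq1$, and write
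\begin{align}
a=\frac{\lambda_s}{n},\qquad b=\frac{\lambda}{n-1},\qquad q=1-p,
\end{align}
with $b=0$ if $n=1$. The following Poisson processes are independent. The source version $V_0$ increases by one at rate $\lambda_e$. The source transmits honestly to each user at rate $a$. Each user transmits to each other user honestly at rate $qb$, and with mutation at rate $pb$.

Node $i$ stores a packet $(V_i,T_i)$, where $V_i$ is the version, $T_i=1$ denotes the truth and $T_i=0$ denotes misinformation. The source has $T_0=1$, and the version age of node $i$ is $X_i=V_0-V_i$. An honest transmission carries the sender's packet, and a mutating one carries its image under
\begin{align}
\mu(V,T)=(V,0).
\end{align}
We order packets lexicographically. The protocol of \cite{KU23} then says that the receiver keeps the larger of its own packet and the incoming one. The initial state is any fixed state with $V_i\leq V_0$ for all $i$. We define the Poisson processes on $(-\infty,0]$, start the network at time $-t$, and observe it at time $0$. This gives the law of the network after it has run for time $t$.

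Throughout, $A$ and $B$ are disjoint sets of users of sizes $k\geq1$ and $m\geq0$, and $S=A\cup B$. The variables studied in \cite{KU23} are:
\begin{itemize}
\item $T_{A,B}$, the indicator that some node of $A$ stores a true packet of the newest version present in $S$;
\item $C_A$, the indicator that some node of $A$ stores a true packet of the current source version;
\item $X_A=\min_{i\in A}X_i$.
\end{itemize}
We denote the limits of their expectations as $t\to\infty$ by $t_{k,m}$, $c_k$ and $v_k$, respectively. In particular, $F=t_{1,0}$ and $x_1=v_1$. We now show that these limits exist and depend only on $k$ and $m$.

A \emph{route} is a sequence of transmissions $i_0\to i_1\to\cdots\to i_r$ at increasing times, whether or not the receivers accept them. It is \emph{honest} if all of its transmissions are honest. A route that lies after time $-t$ \emph{delivers} a packet to $i_r$ as follows. If $i_0=0$, it picks up the packet that the source has when the route departs. If $i_0$ is a user, it picks up the initial packet of that user, and we allow $r=0$. It then applies $\mu$ at every mutating transmission.

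We claim that \emph{each user always stores the largest packet delivered to it so far.} This holds at time $-t$, and a transmission from the source, which adds one route, preserves it. At a transmission $i\to j$ between users, the new routes are the earlier routes to $i$, extended by this transmission. Since $\mu$ is nondecreasing, it commutes with maxima. By induction, the largest packet that the new routes deliver is therefore exactly the packet that $j$ receives from $i$. Node $j$ keeps the larger of this packet and its own, which proves the claim. We will not use the protocol again.

Next, using all transmissions in $(-\infty,0]$, we define two delays:
\begin{itemize}
\item $-D_S$ is the latest departure time of a route from the source to $S$;
\item $-H_A$ is the latest departure time of an honest route from the source to $A$.
\end{itemize}
They do not depend on $t$, and $D_S\leq H_A$. A direct transmission from the source is an honest route, so $\E[H_A]\leq1/a$. Let $N(s)$ be the number of version updates in $[-s,0]$. The process $N$ is independent of the delays.

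Suppose that $t>H_A$. At time $0$, a packet that left the source at time $-s$ has version age $N(s)$, and an initial packet has version age at least $N(t)$. Hence the newest packet delivered to $S$ has version age $N(D_S)$, and the newest true packet delivered to $A$ has version age $N(H_A)$. By the claim, a true packet of the newest version in $S$ is stored at every node of $S$ to which it is delivered. Therefore, almost surely,
\begin{equation}\label{eqn:path}
\begin{gathered}
T_{A,B}=\ind\{N(H_A)=N(D_S)\},\\
C_A=\ind\{N(H_A)=0\},\qquad X_S=N(D_S).
\end{gathered}
\end{equation}
The last identity needs only $t>D_S$, while for $t\leq D_S$ the variable $X_S$ is at most $N(D_S)$ plus the largest initial version age. Thus dominated convergence applies as $t\to\infty$. Since $N(s)$ is Poisson with mean $\lambda_e s$, we obtain
\begin{equation}\label{eqn:rep}
\boxed{\;\begin{gathered}
t_{k,m}=\E\big[e^{-\lambda_e(H_A-D_S)}\big],\\
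c_k=\E\big[e^{-\lambda_eH_A}\big],\qquad v_k=\lambda_e\E[D_A].
\end{gathered}\;}
\end{equation}
The right sides do not involve the initial state, and by symmetry they depend on the sets only through $k$ and $m$.

\section{Accuracy and Version Age Derivations}\label{sec:derivations}

We now take one step back in time. Let $-\tau$ be the time of the last transmission that enters $S$ from outside $S$, or enters $A$ honestly from outside $A$. Let $i$ be its sender, which may be the source. Put $S'=S\cup\{i\}$. Put $A'=A\cup\{i\}$ if the transmission enters $A$ honestly, and $A'=A$ otherwise.

A route can be cut at its first entry into its target set, so neither delay needs a transmission after $-\tau$. Moreover, a route can use the transmission at $-\tau$ exactly when it has reached $i$ by then. Hence
\begin{align}\label{eqn:step}
H_A=\tau+H'_{A'},\qquad D_S=\tau+D'_{S'},
\end{align}
where $H'$ and $D'$ are the delays seen from time $-\tau$, taken to be zero for a set that contains the source. By the strong Markov property of the reversed Poisson processes, the family $(H',D')$ has the same law as $(H,D)$ and is independent of $(\tau,A',S')$.

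The time $\tau$ cancels in $H_A-D_S$. Thus, by (\ref{eqn:rep}), $t_{k,m}$ is the average of the values in the following table, weighted by the rates. Here $\ell=n-k-m$ is the number of users outside $S$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
transmission at $-\tau$ & rate & value\\
\hline
source to $A$ & $ka$ & $1$\\
source to $B$ & $ma$ & $c_k$\\
$\mathcal{N}\setminus S$ to $A$, honest & $qbk\ell$ & $t_{k+1,m}$\\
$\mathcal{N}\setminus S$ to $S$, all others & $b(pk+m)\ell$ & $t_{k,m+1}$\\
$B$ to $A$, honest & $qbkm$ & $t_{k+1,m-1}$\\
\hline
\end{tabular}
\end{center}
With the convention that terms of rate zero are omitted, this reads
\begin{align}\label{eqn:t}
t_{k,m}={}&\frac{1}{(k+m)(a+b\ell)+qbkm}\Big(ka+ma\,c_k\nonumber\\
&\quad+qbk\ell\,t_{k+1,m}+b(pk+m)\ell\,t_{k,m+1}\nonumber\\
&\quad+qbkm\,t_{k+1,m-1}\Big).
\end{align}

Next, we take the same step for $H_A$ alone, so that $-\tau$ is the time of the last honest transmission into $A$ from outside. Then $\tau$ is exponential with rate $R=ka+qbk(n-k)$ and is independent of the sender, which is the source with probability $ka/R$. Since $\E[e^{-\lambda_e\tau}]=R/(\lambda_e+R)$, we get
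\begin{align}\label{eqn:c}
c_k=\frac{ka+qbk(n-k)\,c_{k+1}}{\lambda_e+ka+qbk(n-k)}.
\end{align}
For $D_A$ alone, the step is the same with $b$ in place of $qb$. Taking means, as in \cite{MU25}, gives
\begin{align}\label{eqn:v}
v_k=\frac{\lambda_e+bk(n-k)\,v_{k+1}}{ka+bk(n-k)}.
\end{align}

Equations (\ref{eqn:c}) and (\ref{eqn:v}) determine $c_k$ and $v_k$ downward from $k=n$. Every $t$-term on the right of (\ref{eqn:t}) has a larger value of $2k+m$, so (\ref{eqn:t}) then determines all $t_{k,m}$, starting from $t_{n,0}=1$. We have proved the main result of \cite{KU23}.

\smallskip
\noindent\textbf{Theorem.} \emph{For all $n\geq1$, $\lambda_e,\lambda_s>0$, $\lambda\geq0$ and $0\leq p\leq1$, and from every initial state, the limits $t_{k,m}$, $c_k$ and $v_k$ exist for $k\geq1$, $m\geq0$, $k+m\leq n$. They form the unique solution of (\ref{eqn:t})--(\ref{eqn:v}), and $F=t_{1,0}$, $x_1=v_1$.}
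\smallskip

The three recursions are equations (8), (12) and (15) in the arXiv version of \cite{KU23}. Equation (9) there, which rearranges (8), repeats a factor $n-k-m$ by a misprint.

\section{Analysis of Parameter Regimes}\label{sec:analysis}

The proof of the theorem is complete. In \cite{KU23}, the behavior of $F$ and $x_1$ is then discussed by substituting extreme parameter values into the recursions. We derive it from the delays instead. Write $D=D_{\{1\}}$, $H=H_{\{1\}}$ and $\rho=\lambda_e/\lambda_s$. Let $\tilde{x}_1=\lambda_e\E[H]$. The honest transmissions alone form a gossip network of rate $q\lambda$, so $\tilde{x}_1$ is just $x_1$ evaluated at gossip rate $q\lambda$.

Let $M=N(H)-N(D)$ count the version updates between the two departures. By (\ref{eqn:path}) and (\ref{eqn:rep}),
\begin{align}\label{eqn:M}
\Prob(M\geq1)=1-F,\qquad \E[M]=\tilde{x}_1-x_1.
\end{align}
Let $-\sigma$ be the time of the last version update before $-D$. Then $\sigma$ is a stopping time of the reversed processes. The event $\{M\geq1\}$ equals $\{H>\sigma\}$ almost surely, and is determined by what happens in $[-\sigma,0]$. On this event, let $U$ consist of node $1$ and the users that have an honest route to it within $[-\sigma,0]$. Then $H-\sigma$ is the honest delay of $U$ seen from time $-\sigma$. Given $M\geq1$ and $U=A$, the mean of $M$ is therefore $1+\lambda_e\E[H_A]$. This lies between $1+\rho$ and $1+\tilde{x}_1$, because $H_{\mathcal{N}}\leq H_A\leq H$ and $\E[H_{\mathcal{N}}]=1/\lambda_s$. With (\ref{eqn:M}), we obtain
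\begin{align}\label{eqn:sandwich}
\frac{\tilde{x}_1-x_1}{1+\tilde{x}_1}\leq1-F\leq\frac{\tilde{x}_1-x_1}{1+\rho}.
\end{align}
Thus misinformation is controlled by the freshness that would be lost if all mutating transmissions were dropped.

We need two bounds on version age. Since $D_{\mathcal{N}}\leq D\leq H$, $\E[D_{\mathcal{N}}]=1/\lambda_s$ and $\E[H]\leq1/a$,
\begin{align}\label{eqn:crude}
\rho\leq x_1\leq\tilde{x}_1\leq n\rho.
\end{align}
For $\lambda>0$, we drop $ka$ from the denominator of (\ref{eqn:v}) for $k<n$ and sum, using $v_n=\rho$. This gives
\begin{align}\label{eqn:xbound}
x_1\leq\rho+\frac{\kappa\lambda_e}{\lambda},\qquad \kappa=\sum_{k=1}^{n-1}\frac{n-1}{k(n-k)}.
\end{align}
If also $p<1$, we apply (\ref{eqn:xbound}) at gossip rate $q\lambda$ and use (\ref{eqn:sandwich}) to get
\begin{align}\label{eqn:Fbound}
1-F\leq\frac{\kappa\lambda_e}{q\lambda(1+\rho)}\leq\frac{\kappa\min\{\lambda_e,\lambda_s\}}{(1-p)\lambda}.
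\end{align}

We now vary one parameter at a time. If $n=1$, $p=0$ or $\lambda=0$, every route is honest and $F=1$. Otherwise, with positive probability the last two transmissions are $0\to2$ followed by a mutating $2\to1$. In that event $H>D$, so $F<1$.

The delays do not depend on $\lambda_e$. By (\ref{eqn:rep}), $x_1$ is proportional to $\lambda_e$, and $F$ is nonincreasing in $\lambda_e$, with limit $1$ as $\lambda_e\to0$ and limit $\Prob(H=D)$ as $\lambda_e\to\infty$. The latter is at least $1/n$, since $H=D$ whenever the last transmission of the source goes to node $1$.

Next, raising $p$ turns some honest transmissions into mutating ones. This leaves $D$ unchanged and cannot reduce $H$. Hence $x_1$ does not depend on $p$, and $F$ is nonincreasing in $p$. At $p=1$ we have $U=\{1\}$ and $\tilde{x}_1=n\rho$, so the lower bound in (\ref{eqn:sandwich}) is an equality:
\begin{align}\label{eqn:pone}
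F=\frac{1+x_1}{1+n\rho}\qquad(p=1).
\end{align}

Raising $\lambda_s$ adds routes, so it cannot increase $x_1$. As $\lambda_s\to\infty$, (\ref{eqn:sandwich}) and (\ref{eqn:crude}) give $x_1\to0$ and $F\to1$. As $\lambda_s\to0$ with $\lambda>0$, (\ref{eqn:crude}) and (\ref{eqn:xbound}) give $x_1/\rho\to1$. In this limit, $F\to1$ by (\ref{eqn:Fbound}) if $p<1$, whereas $F\to1/n$ by (\ref{eqn:pone}) if $p=1$.

Finally, consider the gossip rate. The denominators in (\ref{eqn:t})--(\ref{eqn:v}) are positive, so $F$ and $x_1$ are continuous in $\lambda\geq0$. Hence $F\to1$ and $x_1\to n\rho$ as $\lambda\to0$. As $\lambda\to\infty$, (\ref{eqn:crude}) and (\ref{eqn:xbound}) give $x_1\to\rho$, and (\ref{eqn:Fbound}) gives $F\to1$ if $p<1$. For $p=1$, (\ref{eqn:pone}) gives the limit $(1+\rho)/(1+n\rho)$ instead. Consequently, for $n\geq2$ and $0<p<1$, the expected fraction $1-F$ of misinformed users is positive for every $\lambda>0$, tends to zero at both extremes, and attains its maximum at a finite positive gossip rate, as observed in \cite{KU23}.

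\end{document}
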